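# Recording time needed to discard false connections in partially observed neuronal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-electrode recordings capture a small part of a neuronal network, and the unrecorded part can make two unrelated neurons look connected. For the discrete time Galves–Löcherbach model, Brochini, Galves, Hodara, Ost and Pouzat proved that a graph estimator using pasts of length at most $M$ asymptotically discards a connection between neurons in different connected components. They gave no rate. We find the exponent of the worst-case recording time for such a pair. Let all spiking probabilities lie in $[p,1-p]$, let both components have at most $h$ neurons, and leave the weights, the leakage and the initial past unrestricted. As $p\to0$ and $h\to\infty$, the time is $p^{-(1+o(1))h}$ for every fixed $M\ge2$. Without a bound on the length, the estimator still discards the connection, but the time becomes $p^{-(1+o(1))h/(1/2+\xi)}$, where $\xi\in(0,1/2)$ is its cutoff parameter. The lower bounds come from a network that remembers its initial state for a time $p^{-(1-o(1))h}$, whereas neurons with one-step memory cannot exceed half this exponent. In the same regime, no test separates independence from a fixed stationary dependence with a smaller exponent.

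**Keywords:** interaction graph, hidden neurons, chains with memory of variable length, metastability, spike train

## 1. Introduction

Most neurons that shape a recorded spike train are not themselves recorded. A method for inferring connectivity should therefore meet at least one requirement: when two recorded neurons belong to networks that do not communicate, it should report no connection between them. An experimenter also needs to know how long the recording must be for this to happen.

The obstacle was described by Yule [12]. Two independent series that vary slowly appear correlated on any window that is short compared with their time scales. Harris [8] has emphasized this effect in neural data. The required recording time thus depends on how slow a hidden network of a given size can be.

We study this question in the model of Galves and Löcherbach [6]. Each neuron sums the input received since its last spike and fires with a probability that increases with this sum. Duarte, Galves, Löcherbach and Ost [5] proposed to report a connection $j\to i$ when the empirical spiking probability of $i$ is sensitive to the recent activity of $j$. They proved consistency when all neurons presynaptic to $i$ are recorded. Otherwise their error bound contains a term that grows with the sample size.

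Brochini et al. [2] allowed arbitrary hidden input. Their Proposition 2 states that the probability of reporting $j\to i$ tends to zero when $i$ and $j$ lie in different connected components. It has no rate, and it concerns a modified estimator that uses only pasts of bounded length.

The present work determines how far that proposition can be improved. We remove the bound on the length and prove exponential error bounds. They involve the factor $p^h$, the minimal probability that the $h$ neurons of a component all spike at once. This looks wasteful, since such a spike is the crudest way to erase the memory of a network. Our main result is that, for small $p$ and large $h$, its exponent is optimal in the worst case. Storing a bit by majority vote yields at most half of this exponent. We construct a different memory, which uses the membrane potentials and a delayed inhibition.

Section 2 defines the model and the estimator. Section 3 presents the results, Section 4 describes the construction, and Section 5 discusses related work and limitations. Formal statements and proofs are in Appendix A.

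## 2. Statistical model selection

### 2.1. The network

A network consists of a finite set $I$ of neurons, real weights $W_{l\to k}$ with $W_{k\to k}=0$, rate functions $\varphi_k$ and leakage sequences $(g_k(s))_{s\ge0}$. We write $X_t(k)=1$ if $k$ spikes at time $t$ and $X_t(k)=0$ if it is silent. With $L_t^k=\sup\{s\le t:X_s(k)=1\}$, the potential of $k$ is

$$U_t(k)=\sum_{l\in I}W_{l\to k}\sum_{s=L_t^k+1}^{t}g_l(t-s)X_s(l).$$

Given independent uniform variables $\zeta_t(k)$ on $[0,1]$, for $t\in\mathbb Z$ and $k\in I$, the dynamics is

$$X_{t+1}(k)=\mathbf 1\{\zeta_{t+1}(k)\le\varphi_k(U_t(k))\}.$$

As in [2], the chain starts at time $0$ from an *admissible past*, one in which every neuron has spiked. We use the assumption of that paper.

**Assumption 1.** Each $g_k$ is strictly positive. Each $\varphi_k$ is $C^1$, strictly increasing, and takes values in $[p,1-p]$, where $0<p<1/2$.

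Let $\mathcal C_k$ be the connected component of $k$ in the graph of nonzero weights, ignoring directions. Neurons $i$ and $j$ are *functionally independent* if $\mathcal C_i\ne\mathcal C_j$.

If $\zeta_t(k)\le p$ for all $k$ in a component, all its neurons spike and all their potentials vanish. We call $t$ a *regeneration time* of the component. Running each component from its last regeneration time defines the *stationary version* of the chain.

### 2.2. The estimator

A set $F\subset I$ is recorded at times $1,\dots,n$. Fix $i\in F$. A *word* of length $\ell\ge1$ is a configuration of $F\setminus\{i\}$ on $\ell$ consecutive times. It *occurs* at $t\in[\ell+2,n]$ if

$$X_{t-\ell-1}^{t-1}(i)=10^\ell\quad\text{and}\quad X_{t-\ell}^{t-1}(F\setminus\{i\})=w.$$

At most one word occurs at each time, and two occurrences of words of length $\ell$ are at least $\ell+1$ steps apart.

Let $N(w)$ count the occurrences of $w$, and let $N(w,a)$ count those with $X_t(i)=a$. Put $\hat p(1|w)=N(w,1)/N(w)$. The corresponding conditional probability in the stationary version is denoted $p_{i|F}(1|w)$.

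Fix $\xi\in(0,1/2)$ and $\varepsilon\in(0,1)$, and set $\alpha=1/2+\xi$. For $1\le M\le\infty$, the sensitivity is

$$\Delta^M_n(j)=\max|\hat p(1|w)-\hat p(1|v)|.$$

The maximum runs over words $w,v$ of a common length at most $M$ that agree outside $j$ and satisfy $N(w),N(v)\ge n^\alpha$. An empty maximum is zero. The estimated neighborhood of $i$ is

$$\hat V^M_n=\{j\in F\setminus\{i\}:\Delta_n^M(j)>\varepsilon\}.$$

The estimator of [5] has $M=\infty$, and Proposition 2 of [2] concerns $M<\infty$.

## 3. Results on the recording time

Consider all networks satisfying Assumption 1, all admissible pasts, and all functionally independent pairs $F=\{i,j\}$ with $|\mathcal C_i|,|\mathcal C_j|\le h$. Let $n_M(h,p)$ be the smallest sample size from which on $P(j\in\hat V_n^M)\le1/4$ in all these cases. Theorems 1 and 2 show that, as $p\to0$ and $h\to\infty$ at any relative speed,

$$\frac{\log n_M(h,p)}{h\log(1/p)}\longrightarrow
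\begin{cases}1,&2\le M<\infty,\\[2pt] \dfrac1{1/2+\xi},&M=\infty.\end{cases}\tag{1}$$

The bound $M$ was introduced in [2] for technical reasons. By (1), it is not needed to discard the connection eventually, but it changes the exponent. For the value $\xi=0.001$ used in [2], removing it nearly squares the worst-case time. The limit is the same for every $\varepsilon<1$, so raising the threshold does not help.

Two further results hold for small $p$ and large $h$.

- A false connection can arise in the stationary version at a sample size $n\ge p^{-(1-o(1))h}$. With probability bounded away from zero, it appears in the whole sample and in both halves (Theorem 2, item 3). It then passes the validation by data splitting used in Section 5 of [2].
- No test distinguishes functional independence from a stationary sensitivity of at least $\varepsilon$ with a smaller worst-case exponent than that of the bounded estimator (Theorem 3).

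All the lower bounds rest on a network of at most $h$ neurons that remembers its initial past for a time $p^{-(1-o(1))h}$ (Proposition 3).

Such a network needs more than one step of memory. Indeed, suppose that the spiking probabilities at time $t+1$ are arbitrary functions of $X_t$ with values in $[p,1-p]$. Given two states, assign to half of the neurons their likelier next value under the first state, and to the other half their likelier value under the second. This configuration has probability at least $2^{-h}p^{\lceil h/2\rceil}$ from both states. The initial state is therefore forgotten within a time $p^{-(1/2+o(1))h}$.

## 4. A network with two long-lived phases

### 4.1. The module

Fix integers $b\ge5$ and $m\ge1$. Set

$$K=2^b-1,\qquad H=mK,\qquad T=8K^3,\qquad R=K(T+1),$$

and let $q$ satisfy

$$p^{1/K^2}\le q\le p^{1/R}.\tag{2}$$

The *module* has $m$ blocks. Each block contains $K$ *cells*, $b$ *selectors* and one *timer*. Selectors and timers spike independently with probability $1/2$. The cells of a block are labelled by the nonzero elements of $\{0,1\}^b$.

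Let $Z_t$ be the total number of silent cells at time $t$. At time $t$, a cell $k$ is

- *selected* if its label equals the configuration of the selectors of its block;
- *asleep* if the timer of its block spiked at some time $s$ with $L_t^k<s\le t-T$;
- *off* if it is asleep, or if it is silent and selected while $Z_t\ge3m$;
- *on* if it is not off.

A cell spikes at time $t+1$ with probability $p$ if it is off at $t$, and with probability $1-q$ if it is on. We call $t$ *quiet* if $Z_t\ge5m$ and *loud* otherwise.

The mechanism is as follows. A sleeping cell wakes only through its own spike of probability $p$. While $3m$ cells are silent, the awake cells are put back to sleep at a rate much larger than $p$. Leaving this phase therefore requires almost all of the $H$ cells to wake by accident within a short time.

In the other direction, the population can hold only one awake cell per block silent at a time. A brief drop of activity, however deep, is thus repaired at once. The loud phase is stable even though the threshold $3m$ is a small fraction of $H$.

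### 4.2. Realization in the model

Give weight $1$ to every synapse between distinct cells. A cell with label $\lambda$ receives weight $H(1-2\lambda_l)$ from the $l$-th selector of its block, and weight $-H(b+1)$ from its timer. Timers have leakage $\mathbf 1\{s\ge T\}$, and all other neurons have leakage $\mathbf 1\{s=0\}$.

For a silent cell with label $\lambda$,

$$U_t-H(1-|\lambda|)=H\,\mathrm{dist}_t-Z_t-H(b+1)\,\mathrm{tim}_t .$$

Here $|\lambda|=\sum_l\lambda_l$, $\mathrm{dist}_t$ is the Hamming distance from $\lambda$ to the selectors, and $\mathrm{tim}_t$ counts the timer spikes in $(L_t^k,t-T]$. The right side exceeds $-3m$ exactly when the cell is on. A cell that has just spiked is on, and for it the left side is $H(|\lambda|-1)\ge0$. So the rule of Section 4.1 is given by a rate function that jumps from $p$ to $1-q$ at $H(1-|\lambda|)-3m+\frac12$.

All our examples will have integer potentials and rate functions with values in $[p,1-p]$ that are constant or have one upward jump at a half-integer. They can be *smoothed* to satisfy Assumption 1, as follows.

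Add $\epsilon'2^{-s}$ to each leakage sequence. For small $\epsilon'$, this moves every potential by at most $1/4$. Next, replace each rate function by a smooth one with positive derivative and values in $[p,1-p]$, which differs from it by at most $\epsilon'$ at distance $1/4$ or more from the jump. Every transition probability then changes by at most $\epsilon'$, whatever the past.

Hence, for fixed $n$, the law of $X_1^n$ converges in total variation to the unsmoothed law as $\epsilon'\to0$. The same holds for the stationary versions, which have the same regeneration times. It therefore suffices to prove the lower bounds for unsmoothed networks, with room to spare in the probabilities.

## 5. Discussion

Long lifetimes and exponential exit laws are familiar features of metastability [3]. They were established for continuous time systems of spiking neurons by André [1] and by Löcherbach and Monmarché [10]. Those works study specific networks, while our question is extremal.

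For noisy automata, that question goes back to the majority vote of von Neumann [11]. Zhou, Zhuang, Mattina and Whatmough [13] bound the relaxation time of $h$ noisy bits and match the bound by majority vote up to a factor two in the exponent. As Section 3 shows, the smaller exponent is the limit for one-step memory. The module reaches the larger one by using potentials that persist between spikes.

In continuous time, De Santis, Galves, Nappo and Piccioni [4] detect a synapse from a pair of spike trains, with bounds that depend on the in-degree and not on the size of the network. They assume a minimal effect of each synapse at the resting potential. Theorem 3 makes no such assumption. It concerns the stationary sensitivity, which is the quantity estimated in [2].

Our lower bounds are worst-case statements. They use strong synapses, steep rate functions and a delayed inhibition that does not decay. The required values of $p$ are far below experimental ones, and we draw no conclusion about the locust data of [2]. The results show that a better exponent requires assumptions beyond those of [2]. We do not determine the exact exponent for fixed $p$, nor the exponent for $M=\infty$ when only stationary versions are allowed.

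## Appendix A. Theoretical results

### A.1. Upper bounds

**Theorem 1.** Under Assumption 1, let $i,j\in F$ be functionally independent, and let $h=\min(|\mathcal C_i|,|\mathcal C_j|)$. The following bounds hold from every admissible past.

1. **(Any length).** For $1\le M\le\infty$,
$$P(j\in\hat V_n^M)\le10n^2\exp\Big\{-\frac{\varepsilon^2p^h n^{\alpha}}{324}\Big\}.$$
2. **(Bounded length).** For $M<\infty$,
$$P(j\in\hat V_n^M)\le\big(10n^2+2^{|F|M}\big)\exp\Big\{-\frac{\varepsilon^2p^{h+|F|M+1}\,n}{1296(M+2)}\Big\}.$$

The proof uses the next inequality. Correcting a sum by its expected remainder is a standard device for Markov chains; see [7]. The last factor allows a union bound over all words, an idea taken from [5].

**Lemma 1.** Let $D_1,\dots,D_n$ be adapted to a filtration $(\mathcal G_t)$, with $|D_t|\le1$. Suppose that $Q_t=E[\sum_{s>t}D_s\mid\mathcal G_t]$ satisfies $|Q_t|\le\Gamma-1$ for all $t$. Then, for $0<\theta\le1$ and $y>0$,

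$$P\Big(\Big|\sum_t D_t\Big|\ge\theta\sum_t|D_t|+y\Big)\le5e^{-\theta y/(2\Gamma)}\,P(D_t\ne0\text{ for some }t).$$

*Proof.* Put $\gamma=\theta/(2\Gamma)$. By the mean value theorem, for some $|z|\le\theta/2$,

$$\log\frac{1+\gamma(Q_t+D_t)}{1+\gamma Q_t}=\frac{\gamma D_t}{1+z}\ge\gamma(D_t-\theta|D_t|).$$

Since $E[Q_t+D_t\mid\mathcal G_{t-1}]=Q_{t-1}$, the process

$$(1+\gamma Q_t)\exp\Big\{\gamma\sum_{s\le t}(D_s-\theta|D_s|)\Big\}$$

is a positive supermartingale. At the first time with $D_t\neq0$, it is at most $\frac32e^{1/2}<\frac52$. Also $Q_n=0$. Optional stopping and Markov's inequality bound the upper tail, and the same argument applies to $-D$. ∎

*Proof of Theorem 1.* For $\nu>0$, let $\Delta_\nu$ be the sensitivity computed with $M=\infty$ and with cutoff $\nu$ in place of $n^\alpha$. We show that

$$P(\Delta_\nu>\varepsilon)\le10n^2e^{-\varepsilon^2p^h\nu/324}.\tag{3}$$

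For a component $\mathcal C$, put $\rho=p^{|\mathcal C|}\le 1/2$. Let $\mathcal G_t$ be generated by the variables $\zeta_s(k)$ with $s\le t$ or $k\notin\mathcal C$. Let $f$ have oscillation at most $1$ and depend only on the spikes of $\mathcal C$ from time $s>t$ on. Two copies driven by the same variables after $t$ agree from their first regeneration time. Writing $\bar E$ for the stationary mean, we get

$$|E[f\mid\mathcal G_t]-\bar Ef|\le(1-\rho)^{s-t}.\tag{4}$$

*The component of $i$.* Take $\mathcal C=\mathcal C_i$. For a word $w$ of length $\ell$, put

$$D_t=\mathbf 1\{w\text{ occurs at }t\}\,\big(X_t(i)-p_{i|F}(1|w)\big).$$

Components are independent, so $p_{i|F}(1|w)$ does not depend on the coordinates of $w$ outside $\mathcal C_i$. Thus $D_t$ is a $\mathcal G_0$-measurable indicator times a function of $X_{t-\ell-1}^t(\mathcal C_i)$. This function has stationary mean zero and oscillation at most $1$.

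By (4), the terms with $s>t+\ell+1$ contribute at most $1/\rho-1$ to $|Q_t|$. At most one of the other terms is nonzero. Lemma 1 therefore applies with $\Gamma=2/\rho$. Take $\theta=\varepsilon/4$ and $y=\theta\nu$, and sum over $w$. Since at most $n$ words occur,

$$P\Big(\exists w:\ N(w)\ge\nu,\ |\hat p(1|w)-p_{i|F}(1|w)|\ge\frac\varepsilon2\Big)\le5n\,e^{-\varepsilon^2p^{|\mathcal C_i|}\nu/64}.\tag{5}$$

This holds whether or not $j\in\mathcal C_i$. If $j\notin\mathcal C_i$, words that agree outside $j$ have the same $p_{i|F}$. This proves (3) when $h=|\mathcal C_i|$.

*The component of $j$.* Take $\mathcal C=\mathcal C_j$, and fix $w$ and $a\in\{0,1\}$. Let $\mathcal S_a$ be the set of times $t\in[\ell+2,n]$ at which $X_t(i)=a$ and the neurons outside $\mathcal C_j$ meet the conditions for an occurrence of $w$. This set is $\mathcal G_0$-measurable, and its points are at least $\ell+1$ apart.

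Let $Y_t$ indicate that $X_{t-\ell}^{t-1}(F\cap\mathcal C_j)$ agrees with $w$. Put $\pi=\bar EY_t$ if this number is at least $1/n$, and $\pi=0$ otherwise. Define

$$D_t=\mathbf 1\{t\in\mathcal S_a\}(Y_t-\pi).$$

Arguing as before gives $|Q_t|\le1/\rho+1$, where the extra $1$ accounts for the truncation of $\pi$. So we may again take $\Gamma=2/\rho$.

For any realization, at most $n^2+n$ pairs $(w,a)$ have $D\not\equiv0$. Indeed, at most $n$ choices of $a$, $\ell$ and the outside coordinates make $\mathcal S_a$ nonempty, and each has at most $n$ completions with $\pi>0$. If $\pi=0$, the pair must actually occur.

Apply Lemma 1 with $\theta=\varepsilon/9$ and $y=\theta\nu$. Outside an event of probability at most $10n^2e^{-\varepsilon^2\rho\nu/324}$, all the errors $e_a=\big|N(w,a)-\pi|\mathcal S_a|\big|$ satisfy

$$e_a<\theta\,(2N(w,a)+e_a+\nu).$$

If $N(w)\ge\nu$, it follows that $e_0+e_1<4\theta N(w)/(1-\theta)\le\varepsilon N(w)/2$. With $\bar p=|\mathcal S_1|/(|\mathcal S_0|+|\mathcal S_1|)$, we obtain

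$$|N(w,1)-\bar pN(w)|=|(1-\bar p)N(w,1)-\bar pN(w,0)|\le e_0+e_1<\frac\varepsilon2N(w).$$

The number $\bar p$ does not depend on the $j$-th coordinate of $w$. This completes the proof of (3), and item 1 is the case $\nu=n^\alpha$.

For item 2 we may assume $n\ge M+2$. Put $\nu=np^{|F|M+1}/(4(M+2))$, and cut $[1,n]$ into intervals of length $M+2$. In each interval, independently, the variables $\zeta$ force an occurrence of a given word of length at most $M$ with probability at least $p^{|F|M+1}$. There are at most $2^{|F|M}$ such words, so Chernoff's bound gives

$$P\big(N(w)<\nu\text{ for some }w\text{ of length at most }M\big)\le2^{|F|M}e^{-\nu/4}.\tag{6}$$

Outside this event $\Delta_n^M(j)\le\Delta_\nu$, and (3) applies. ∎

### A.2. Lifetimes of the two phases

From now on $b$ is fixed and $p$ is small. Positive constants $c,C$ may depend on $b$ and $\varepsilon$, but not on $m$, $p$ or $q$. All limits are taken as $p\to0$, uniformly in $m\ge1$ and in $q$ satisfying (2).

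A cell $k$ has a *fault* at time $t$ if $\zeta_t(k)\le p$, and a *skip* if $\zeta_t(k)>1-q$. An off cell spikes at the next step exactly when it has a fault. An on cell is silent at the next step exactly when it skips. A sleeping cell stays asleep until its next fault.

Let $A_t$ be the number of sleeping cells and $S_t$ the number of skips at time $t$. At most $m$ cells are selected at any time, so

$$Z_t\le A_{t-1}+m+S_t.\tag{7}$$

Call $t$ *noisy* if $S_t\ge m$. These events are independent, and each has probability at most $\delta=(2^Kq)^m$.

The module is in state $\mathsf A$ when all cells are asleep, and in state $\mathsf B$ when all cells spike. From either state, the future of the cells depends only on that state and on later variables $\zeta$. The *phase* is the one of these two states visited last.

Successive sojourns in the two phases are therefore independent. We denote their lengths by $\sigma_A,\sigma_B$ and their means by $\tau_A,\tau_B$. Simultaneous faults of all cells lead to $\mathsf B$, so $\tau_A\le p^{-H}$.

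We need one more notion. Cut an interval of $R$ times into $K$ pieces $[s,s+T]$, one for each cell of a given block. The interval is a *sweep* of the block if, in each piece,

- the cell skips at time $s$ and the timer spikes at time $s$;
- the cell is selected at times $s,\dots,s+T-1$.

A sweep has probability

$$r=(2^{-1-bT}q)^K\ge cp^{1/K}.$$

Suppose that $Z\ge3m$ throughout a sweep, except possibly at its last time. A cell of the block with no fault in the sweep is then silent throughout its piece. It is therefore asleep at the end of the sweep.

**Proposition 1.** For small $p$, the following hold.

1. **(Phase $\mathsf A$).** Starting from $\mathsf A$, the probability that some time in $[1,n]$ is loud is at most $np^{m(K-6)}$. In particular, $\tau_A\ge p^{-m(K-7)}$.
2. **(Phase $\mathsf B$).** Let $q=p^{1/K^2}$. Starting from $\mathsf B$, the probability that $A_t>m$ for some $t\in[1,n]$ is at most $np^{3H}$.
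3. **(Balance).** For some $q$ satisfying (2), $\tau_A=\tau_B$.

*Proof.* *Item 1.* Fix $t\ge1$. For a given block, let $G$ be the least integer $l\ge1$ such that $(t-lR,t-(l-1)R]$ is a sweep. We define it from the variables $\zeta$, also at negative times, so it is geometric with parameter $r$. Let $Y$ count the cells of the block that have a fault in $(t-GR,t]$. The $m$ variables $Y$ are independent.

Suppose that $t$ is the first loud time. A cell not counted by $Y$ is asleep at $t$. If $t-GR\ge0$, this is because of the sweep. Otherwise the cell has had no fault since time $0$. Hence the variables $Y$ sum to more than $m(K-5)$.

Condition on all skips, selectors and timers, which determine $G$. The faults are then independent, each with probability at most $p/(1-q)\le2p$. With $z=r/p\ge1$,

$$Ez^Y\le E(1+2pzGR)^K=E(1+2RrG)^K\le C,$$

because the moments of $rG$ are bounded uniformly in $r$. By Markov's inequality, $t$ is the first loud time with probability at most

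$$C^m(p/r)^{m(K-5)}\le\big(C'p^{K-6+5/K}\big)^m\le p^{m(K-6)}.$$

Sum over $t$. The bound on $\tau_A$ follows because a visit to $\mathsf B$ is loud.

*Item 2.* Let $t\le n$ be the first time with $A_t>m$. By (7), each $u\in[1,t]$ is noisy or satisfies $Z_u<3m$.

Consider a cell asleep at $t$, whose last spike is at $L\in[0,t-T-1]$. For $u\in[L+1,L+T]$, it is not asleep at $u$ and is silent at $u+1$. So either $u$ is noisy or the cell skips at $u+1$. Consequently, one of two events occurs:

- Some interval of $T$ times in $[1,n]$ contains at least $T/2$ noisy times.
- For some $t\le n$, more than $m$ cells have the following property. For some $L\le t-T-1$, the cell has at least $T/2$ skips in $[L+2,L+T+1]$ and no fault in $[L+T+2,t]$.

Here $q^{T/2}=p^{4K}$. The first event has probability at most $n2^T\delta^{T/2}\le n(Cp^{4K})^m$.

For fixed $t$, the cells have the stated property independently, each with probability at most

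$$2^Tq^{T/2}\sum_{l\ge0}(1-p)^l=2^Tp^{4K-1}.$$

The second event thus has probability at most $n2^H(2^Tp^{4K-1})^m$. For small $p$, the two bounds sum to at most $np^{3H}$.

*Item 3.* At $q=p^{1/K^2}$, item 2 gives $\tau_B\ge p^{-3H}/4>\tau_A$.

At $q=p^{1/R}$, consider $T+1$ consecutive times. With probability $2^{-m}q^{H(T+1)}=(p/2)^m$, all timers spike at the first of them and all cells skip throughout. This leads to $\mathsf A$, so $\tau_B\le(T+1)(2/p)^m<\tau_A$.

For fixed $p$ and $m$, the tail probabilities of $\sigma_A$ and $\sigma_B$ are polynomials in $q$, and they decay geometrically, uniformly over the range (2). Both means are therefore continuous in $q$, and the intermediate value theorem applies. ∎

Call a time *exceptional* if it is loud in phase $\mathsf A$, or if it is quiet and not noisy in phase $\mathsf B$.

**Proposition 2.**

1. **(Exceptional times).** Whatever the past, the expected number of exceptional times in the rest of the current sojourn is at most $p^{-6m}$. The same bound holds for a whole sojourn.
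2. **(Exponential law).** The variable $\sigma_A/\tau_A$ converges in law to an exponential variable of mean $1$. So does $\sigma_B/\tau_B$, provided $\tau_B\ge\tau_A$.

*Proof.* We use two facts, both conditional on an arbitrary past up to time $t$.

(a) If $t$ is loud or $A_t<3m$, fewer than $5m$ cells are off. The state at $t+1$ is then $\mathsf B$ with probability at least $2^{-H}p^{5m}\ge p^{6m}$.

(b) If $A_t\ge3m$, the state at $t+R$ is $\mathsf A$ with probability at least $r^m(1-p)^{HR}\ge p^m$. It suffices that $(t,t+R]$ be a sweep of every block and contain no fault, since the sleeping cells then keep $Z\ge3m$.

In phase $\mathsf A$, item 1 follows from (a). In phase $\mathsf B$, an exceptional time $t$ has $A_{t-1}\ge3m$ by (7), and $t-1$ lies in the same sojourn. Applying (b) along each residue class modulo $R$ bounds the expected number of such times by $Rp^{-m}\le p^{-6m}$.

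Item 2 is the classical limit for geometric sums; see [9]. Let $\vartheta$ be the time from a visit to $\mathsf A$ to the next visit to $\mathsf A$ or $\mathsf B$. Facts (a) and (b) give $E\vartheta^2\le Cp^{-12m}$.

The sojourn $\sigma_A$ is a sum of independent such excursions, stopped at the first one that ends in $\mathsf B$. Their number $G$ is geometric. Wald's identities give $\tau_A=E\vartheta\,EG$ and

$$E(\sigma_A-G\,E\vartheta)^2=EG\operatorname{Var}\vartheta\le C\tau_Ap^{-12m}=o(\tau_A^2),$$

since $K-7>12$. Hence $EG\to\infty$ and $\sigma_A/\tau_A-G/EG\to0$ in $L^2$, which proves the claim. The argument for $\sigma_B$ is the same. ∎

Given $\eta\in(0,1)$, we now choose $b\ge5$ so that

$$(K-7)(1-\alpha)\ge2\qquad\text{and}\qquad\frac{K-9}{K+b+1}>1-\eta .$$

We take $m=\lfloor(h-2)/(K+b+1)\rfloor$. The module then has at most $h-2$ neurons and, for large $h$,

$$m(K-9)\ge(1-\eta)h.\tag{8}$$

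**Proposition 3.** For $\eta\in(0,1)$, there are $h_0$ and $p_0>0$ with the following property. If $h\ge h_0$ and $p\le p_0$, some network of at most $h$ neurons satisfying Assumption 1 has two admissible pasts under which the laws of $X_t$ are at total variation distance at least $1-\eta$, for all $1\le t\le p^{-(1-\eta)h}$.

*Proof.* Take $q=p^{1/K^2}$. Both $\mathsf A$ and $\mathsf B$ are realized by admissible pasts. By Proposition 1, (7) and (8), such a time $t$ is quiet with probability $1-o(1)$ from $\mathsf A$, and loud with probability $1-o(1)$ from $\mathsf B$. It remains to smooth the module. ∎

### A.3. False connections

**Theorem 2.** Fix $\xi\in(0,1/2)$ and $\varepsilon,\eta\in(0,1)$. There are $h_0$, $p_0>0$ and $c_0=c_0(\varepsilon)>0$ with the following property. For $h\ge h_0$ and $p\le p_0$, each statement below holds for some network satisfying Assumption 1 and some functionally independent pair $F=\{i,j\}$ with $|\mathcal C_i|,|\mathcal C_j|\le h$.

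1. **(Bounded length).** For some admissible past and some $n\ge p^{-(1-\eta)h}$, $P(j\in\hat V^2_n)\ge1/3$.
2. **(Unbounded length).** For some admissible past and some $n\ge p^{-(1-\eta)h/\alpha}$, $P(j\in\hat V^\infty_n)\ge1/3$.
3. **(Stationarity and splitting).** In the stationary version, for some $n\ge p^{-(1-\eta)h}$, the estimator with $M=2$ reports $j\to i$ on all three samples $X_1^n$, $X_{n+1}^{2n}$ and $X_1^{2n}$ with probability at least $c_0$.

Since $\hat V_n^M$ increases with $M$, items 1 and 3 extend to all $M\ge2$. Items 1 and 2 give the lower bounds in (1), and Theorem 1 gives the upper bounds.

Take two independent copies of the module, and put $\beta=(1-\varepsilon)/4$ and $\tau=\tau_A$. Attach one recorded neuron to each copy.

- Neuron $i$ receives weight $1$ from each cell of the first copy. It spikes at $t+1$ with probability $1-\beta$ if it is silent at $t$ and $t$ is loud for that copy. Otherwise it spikes with probability $\beta$.
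- Neuron $j$ receives weight $-1$ from each cell of the second copy. It spikes at $t+1$ with probability $p$ if it is silent at $t$ and $t$ is loud for that copy. Otherwise it spikes with probability $1/2$.

Both rules are given by step functions as in Section 4.2. We compare the words $w=(01)^d$ and $v=0^{2d}$, of length $\ell=2d$. Put

$$\kappa=\frac{\beta^{\ell+1}2^{-\ell}}{\ell+2}.$$

Let $J$ and $J'$ be the sets of times in $[1,n]$ at which the first and the second copy, respectively, are in phase $\mathsf A$. Let $\mathcal E$ be the event that both sets are intervals, with

$$J'\subset J,\qquad|J'|\ge\tau/10,\qquad|J|\le10\tau.$$

**Proposition 4.** Let both copies start from $\mathsf A$, or let the network be stationary. Suppose that

$$d\le4K^3m,\qquad\kappa n\ge20\tau/\beta,\qquad nq^{d/2}=o(\kappa\tau),\qquad n^\alpha=o(\kappa\tau).\tag{9}$$

Then, outside an event of probability $o(1)$, the event $\mathcal E$ implies

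$$N(w),N(v)\ge\frac{\kappa\tau}{12},\qquad\hat p(1|w)\le\frac{3\beta}2,\qquad\hat p(1|v)\ge1-2\beta,$$

and hence $j\in\hat V_n^{\ell}$.

*Proof.* The first condition in (9) gives $\kappa\ge c^m$, so $p^{-6m}=o(\kappa\tau)$ and $\delta=o(\kappa)$. On $\mathcal E$, the interval $[1,n]$ meets at most three sojourns of each copy. By Proposition 2, the total number $\Lambda$ of exceptional times of the two copies in $[1,n]$ is then $o(\kappa\tau)$ in probability.

*Both words are frequent.* Condition on the two modules. The set $J'$ contains at least $\tau/(11(\ell+2))$ disjoint intervals $[t-\ell-1,t]$. In each, consider the event that

- $\zeta_{t-\ell-1}(i)\le\beta$, and $\zeta_s(i)>1-\beta$ for $t-\ell\le s<t$;
- the indicators $\mathbf 1\{\zeta_s(j)\le1/2\}$, for $t-\ell\le s<t$, spell $w$.

These events are independent and have probability $(\ell+2)\kappa$. Each forces an occurrence of $w$ unless its interval contains an exceptional time. By Chebyshev's inequality, $N(w)\ge\kappa\tau/12$ outside an event of probability $o(1)$.

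The analogous event for $v$ forces an occurrence in either phase. Cutting all of $[1,n]$ therefore gives $N(v)\ge\kappa n/2\ge\kappa\tau/12$ with probability $1-o(1)$.

*The word $w$ samples quiet times of the first copy.* Consider the occurrences of $w$ at times $t$ for which $t-1$ is loud in the first copy. At most $\Lambda$ of them have $t-1\in J$.

The others have $t-1\notin J'$, and their windows $[t-\ell,t-1]$ are disjoint. At most one of these windows meets $J'$, since it must then contain $\max J'$. At most $\Lambda$ contain an exceptional time.

In each remaining window, every time is loud or noisy for the second copy. So each of the $d$ pairs $X_s(j)=0$, $X_{s+1}(j)=1$ requires that $s$ be noisy or that $\zeta_{s+1}(j)\le p$. The expected number of $t\le n$ meeting these $d$ independent requirements is at most

$$n(\delta+p)^d\le nq^{d/2}=o(\kappa\tau).$$

Thus the spiking probability of $i$ equals $\beta$ at all but a fraction $o(1)$ of the occurrences of $w$, in probability.

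*The word $v$ samples mostly loud times.* A quiet time of the first copy lies in $J$, or is exceptional, or is noisy. The number of such times is at most $10\tau+o(\kappa n)$ in probability, and $10\tau\le\beta\kappa n/2\le\beta N(v)$. So the spiking probability of $i$, averaged over the occurrences of $v$, is at least

$$1-\beta-\beta(1-2\beta)-o(1)=1-2\beta+2\beta^2-o(1).$$

*Empirical frequencies.* For $u\in\{w,v\}$, apply Lemma 1 to the martingale differences

$$\mathbf 1\{u\text{ occurs at }t\}\big(X_t(i)-\varphi_i(U_{t-1}(i))\big).$$

Take $\Gamma=1$, any fixed $\theta\in(0,1]$, and $y=\theta\kappa\tau/12$. Outside an event of probability $o(1)$, each $\hat p(1|u)$ is within $2\theta$ of the corresponding average. A small $\theta$ gives the stated bounds.

Finally, $1-2\beta-3\beta/2>\varepsilon$, and both counts exceed $n^\alpha$ by (9). ∎

*Proof of Theorem 2.* For items 1 and 2, take $q=p^{1/K^2}$ and start both copies from $\mathsf A$. Suppose that $10\tau\le n\le p^{-2H}$. By Proposition 1, the probability that a copy leaves phase $\mathsf B$ by time $n$ is $o(1)$. By Proposition 2 and symmetry,

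$$P(\mathcal E)\longrightarrow\tfrac12\big(e^{-1/10}-e^{-10}\big)^2>0.4.\tag{10}$$

*Item 1.* Take $d=1$ and $n=\lceil20\tau/(\beta\kappa)\rceil$. Now $\kappa$ is a constant and $n$ is of order $\tau$, so (9) and (10) hold. Moreover $n\ge\tau\ge p^{-(1-\eta)h}$, by Proposition 1 and (8). Proposition 4 gives the claim.

*Item 2.* Take $d=4K^3m$ and $n=\lfloor(\tau p^m)^{1/\alpha}\rfloor$. Then $n\le\tau^2\le p^{-2H}$ and $q^{d/2}=p^{2H}$. Hence

$$nq^{d/2}\le1\qquad\text{and}\qquad n^\alpha\le\tau p^m=o(\kappa\tau).$$

The choice of $b$ gives $\tau^{1-\alpha}\ge p^{-2m}$. It follows that $n\ge\tau p^{-m}-1$, so $\kappa n/\tau\to\infty$. Again (9) and (10) hold, and

$$n\ge p^{-m(K-9)/\alpha}\ge p^{-(1-\eta)h/\alpha}.$$

*Item 3.* Choose $q$ with $\tau_A=\tau_B$, and take $d$ and $n$ as in item 1. The phase of each copy is a stationary alternating renewal process. Its initial value is uniform. Given that value, the first switch occurs at time $t$ with probability $P(\sigma\ge t)/\tau$, where $\sigma$ is the corresponding sojourn length.

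By Proposition 2, the switching times of the two copies, divided by $\tau$, converge to independent Poisson processes of rate $1$. The ratio $n/\tau$ converges to a constant larger than $10$ that depends only on $\varepsilon$. In the limit, the event that $\mathcal E$ holds on both halves of $[1,2n]$ contains a nonempty open set of configurations of switching times. Its probability is therefore at least $2c_0(\varepsilon)>0$ for small $p$.

Proposition 4 applies to each half. Each count on $[1,2n]$ differs by at most one from the sum of the counts on the halves, and $(2n)^\alpha=o(\kappa\tau)$. So the connection is also reported on the whole sample.

In all three cases, smoothing completes the proof. ∎

### A.4. Arbitrary tests

For $F=\{i,j\}$, the words of length one are $0$ and $1$. We test functional independence against the alternative

$$|p_{i|F}(1|1)-p_{i|F}(1|0)|\ge\varepsilon.\tag{11}$$

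Each error probability is taken in the worst case over networks satisfying Assumption 1 with $|\mathcal C_i|,|\mathcal C_j|\le h$, and over admissible pasts.

**Theorem 3.** Fix $\xi\in(0,1/2)$ and $\varepsilon,\eta\in(0,1)$. There are $h_0$ and $p_0>0$ such that the following hold for $h\ge h_0$ and $p\le p_0$.

1. **(Lower bound).** If $n\le p^{-(1-\eta)h}$, the two error probabilities of any test based on $X_1^n(F)$ sum to at least $1-\eta$.
2. **(Upper bound).** If $n\ge p^{-(1+\eta)h}$, the test that rejects when $\Delta_n^1(j)>\varepsilon/2$ has both error probabilities at most $\eta$.

*Proof.* *Item 1.* Take one module with $q=p^{1/K^2}$, and let $j$ spike independently with probability $1/2$. Neuron $i$ receives weight $1$ from each cell and weight $H$ from $j$. Its rate jumps from $\beta$ to $1-\beta$ at $2H-5m+\frac12$. So it takes the higher rate exactly when it is silent, $j$ spikes and the time is loud.

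By Propositions 1 and 2 and the renewal–reward theorem, the stationary probability of a quiet time is at most

$$\frac{\tau_A+p^{-6m}}{\tau_A+\tau_B}+\delta=o(1).$$

The word $1$ occurs at a given time with probability at least $\beta^2/2$. Hence $p_{i|F}(1|1)=1-\beta-o(1)$, while $p_{i|F}(1|0)=\beta$. Thus (11) holds strictly.

Deleting the synapse $j\to i$ makes $i$ and $j$ functionally independent. Start both networks from the same past, with the module in $\mathsf A$, and drive them by the same variables $\zeta$. They agree up to the first loud time. By Proposition 1 and (8), their laws on $[1,n]$ are within total variation distance $np^{m(K-6)}\le p^{3m}$. Smoothing both networks proves the claim.

*Item 2.* Put $\nu=np^3/12$. For large $h$ and small $p$, we have $\nu\ge n^\alpha$ and $p^h\nu\ge n^{\eta/4}/12$. Under functional independence, apply item 2 of Theorem 1 with threshold $\varepsilon/2$. Under (11), both words pass the cutoff with high probability, by (6). Inequality (5), with $\varepsilon/2$ in place of $\varepsilon$, then puts both empirical probabilities at distance less than $\varepsilon/4$ from their stationary values. All these error bounds tend to zero uniformly in the stated range of $n$. ∎
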